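# The Price of Tracking Significant Shifts in Infinite-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider infinite-armed bandits in which arms are drawn from a reservoir and an adaptive adversary may alter an arm whenever it is played. Suk and Kim (2025) defined *significant shifts* for this model. They stated that one algorithm attains the minimax rate in the total variation, together with the piecewise-stationary rate with significant shifts in place of changes.

We determine when such a guarantee is possible. Their algorithm does not have it: it can suffer linear regret without any significant shift. Whether another algorithm can depends on which arms may certify that a phase is safe. If the arm played at the start of the phase may do so, then none can, even if the variation bound is relaxed to tolerating polylogarithmically many changes. If every sampled arm may do so, we find the exact trade-off. For a $\beta$-regular reservoir, with $\tilde L$ significant shifts and $L$ changes, regret $\tilde O\big(T^{\beta/(\beta+1)}\min\{(\tilde L+1)^p,(L+1)^q\}\big)$ is attainable if and only if $p\ge1$ and $1/p+1/q\le\beta+1$. If certifying arms are selected only by the order in which they were drawn, a new algorithm restores the stated guarantee.

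## 1 Introduction

In an infinite-armed bandit, an agent repeatedly chooses between replaying an arm it holds and drawing a new one from a reservoir (Berry et al., 1997; Wang et al., 2008; Bayati et al., 2020). Suppose a new arm is within $x$ of the top reward with probability of order $x^\beta$, and write $\gamma:=\beta/(\beta+1)$. Up to logarithmic factors, the minimax regret over $T$ rounds with $L$ changes in rewards, or with total variation $V$, is respectively

$$\Phi(L):=(L+1)^{1-\gamma}T^\gamma,\qquad \Gamma(V):=V^{\frac1{\beta+2}}T^{\frac{\beta+1}{\beta+2}}+T^\gamma$$

(Kim et al., 2024; Suk and Kim, 2025).

Many changes are harmless. With finitely many arms, it suffices to count *significant shifts*, the times by which every arm has incurred large regret. Their number $\tilde L$ can replace $L$ in the minimax rate, without giving up the rate in $V$ (Suk and Kpotufe, 2022). Suk and Kim (2025, Corollary 5) state the infinite-armed counterpart

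$$R_T\le\tilde O\big(\Phi(\tilde L)\wedge\Gamma(V_R)\big),\tag{1}$$

where $V_R$ is the variation due to rotting, that is, to decreases in reward.

Here a shift is defined relative to arms the agent has sampled, and this puts the two halves of (1) in conflict. The second half requires the agent to keep drawing arms. Each arm it draws is another place for the adversary to keep a safe arm, which lowers $\tilde L$ and tightens the first half. This work measures that conflict.

### 1.1 More on Related Works

The closest work is Suk and Kim (2025), whose arXiv numbering we follow. It builds on the rotting bandits of Kim et al. (2022, 2024). Its lower bounds, taken from the latter paper, concern changes and variation, and do not separate significant shifts from ordinary changes. We use its model and its importance-weighted elimination. We do not dispute its rates in $L$ and $V_R$, which Theorem 7 recovers.

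Significant shifts can be tracked over a continuum of arms with Lipschitz rewards (Nguyen et al., 2025). The nearest negative result is that of Suk and Agarwal (2023) for dueling bandits, where a random mixture of environments makes a safe arm unidentifiable even when no shift occurs. In our setting, environments with no shift are easy, and each half of (1) is attainable alone. The obstruction lies in attaining both.

Trade-offs between regret exponents are known for unknown smoothness (Hadiji, 2019), an unknown number of best arms (Zhu and Nowak, 2020), and model selection (Marinov and Zimmert, 2021). Our constructions use the classical view of a stochastic environment as a mixture of deterministic ones (Auer et al., 2002).

### 1.2 Contributions

- We give a counterexample to the significant-shift bound for the algorithm of Suk and Kim (Proposition 2).
- We show that no algorithm satisfies (1) once a phase may be certified by the arm played in its first round. Attaining either $\Phi(L)$ or $\Gamma(V_R)$ forces linear regret in an environment with $T^{1-\Omega(1)}$ shifts (Theorem 3, Corollary 4).
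- For the direct analogue of the finite-armed definition, we find the optimal trade-off up to logarithmic factors (Theorems 5 and 7, Corollary 8). In particular, attaining $\Phi(L)$ or $\Gamma(V_R)$ forces linear regret with only polylogarithmically many shifts.
- We prove (1), with a new algorithm, for the two readings of the definition that use only the order of draws (Theorem 9). Admitting one more arm per phase turns either reading into an impossible one.

## 2 Setup

### 2.1 Non-Stationary Infinite-Armed Bandits

At round $t\in[T]$ the agent plays an arm $a_t$. An arm is *sampled* at its first play, and arms are numbered in order of sampling. Let $K_t$ be the number sampled through round $t$. The agent observes a loss $\ell_t\in[0,1]$, equal to one minus the reward, whose conditional mean is the *gap* $\delta_t(a_t)$. The regret is $R_T:=\sum_{t\le T}\delta_t(a_t)$, and the history is $H_t:=(a_1,\ell_1,\dots,a_t,\ell_t)$.

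**Assumption 1 ($\beta$-regular reservoir).** The initial gaps $\delta_0(a)$ are i.i.d., with $\kappa_1x^\beta\le\mathbb P(\delta_0(a)<x)\le\kappa_2x^\beta$ for $x\in[0,1]$.

An arm has its initial gap up to and including its first play. After round $t$, an adversary may reset the gap of $a_t$, and of no other arm. The adversary may randomize, and it knows the history and the gaps of the sampled arms.

The agent may randomize and knows $T,\beta,\kappa_1$. Constants depend only on $\beta,\kappa_1,\kappa_2$. We take $T$ sufficiently large, and $\tilde O$ hides powers of $\log T$. Note that $\kappa_1\le1$ and $\beta(1-\gamma)=\gamma$.

### 2.2 Non-Stationarity Measures

Let $L$ be the realized number of changes, $L_R$ the number of changes that increase a gap, and $V_R$ the total size of these increases. Thus $V_R\le L_R\le L$.

**Definition 1 (Significant shift).** A *witness rule* $W$ assigns to each interval $I=[s,t]$ a set of arms $W(I)\subseteq[K_t]$. The interval is *safe* if some *witness* $a\in W(I)$ satisfies

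$$\sum_{r\in I'}\delta_r(a)\le\kappa_1^{-1}|I'|^\gamma\quad\text{for every interval }I'\subseteq I.\tag{2}$$

Let $\tau_0:=1$, and let $\tau_{i+1}$ be the first $t>\tau_i$ for which $[\tau_i,t]$ is not safe. The times $\tau_1,\tau_2,\ldots\le T$ are the *shifts*, and $\tilde L_W$ is their number. They cut $[T]$ into *phases* $[\tau_i,\tau_{i+1})$. Every phase with at least two rounds is safe.

Definition 3 of Suk and Kim takes the witnesses to be the first $|I|^\gamma$ arms that the agent samples. It does not specify what this means when $I$ begins after round 1. We treat three readings, and a fourth rule with no cap.

| Rule | $W([s,t])$, where $n=t-s+1$ | Is (1) attainable? |
|---|---|---|
| first | the first $n^\gamma$ arms sampled in $[1,t]$ | yes (Theorem 9) |
| fresh | the first $n^\gamma$ arms sampled in $[s,t]$ | yes (Theorem 9) |
| played | the first $n^\gamma$ distinct arms played in $[s,t]$ | no (Theorem 3) |
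| pool | all arms sampled in $[1,t]$ | no (Theorem 5) |

The pool rule mirrors the finite-armed definition, since it records a shift only when every available arm has violated (2). Call a rule *inheriting* if $a_s\in W([s,t])$ always. The played and pool rules are inheriting.

**Remark 1.** An agent that plays a single arm forever has $R_T\le\kappa_1^{-1}\Phi(\tilde L_W)$ under every rule, by (2) and concavity. So a bound in $\tilde L_W$ is informative only alongside another guarantee, as in (1).

## 3 Regret Lower Bounds

### 3.1 A Counterexample for Restarting Elimination

**Proposition 2.** There is an environment in which Algorithm 2 of Suk and Kim (2025) has $\tilde L_W=0$ under all four rules, while $R_T=\Omega(T)$ with probability $1-e^{-\Omega(T)}$.

*Proof.* After its first play, arm 1 gets gap 0 and every other arm gets gap 1. Under each rule, arm 1 is a witness for every interval $[1,t]$, so no shift occurs.

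The algorithm draws new arms for each block, and its first block lasts at most two rounds. Every round not spent on arm 1 is a first play or has gap 1. Hence $R_T\ge\sum_{a=2}^{T-1}\delta_0(a)$, and Hoeffding's inequality finishes the proof. ∎

The proof of their Corollary 5 shows that every arm of the *last* block is unsafe at a restart. It overlooks witnesses discarded at the end of an earlier block. We now turn to obstructions that apply to all algorithms.

### 3.2 Inheriting Rules Cannot Be Tracked

**Theorem 3.** Let $\mathbb P(\delta_0(a)<x)=x^\beta$, with $\kappa_1=\kappa_2=1$. Let $K\in[T]$ and $B\ge0$. Suppose an agent has $R_T\le B$ with probability at least $9/10$ in every environment that makes at most $K$ changes. Then there is an environment in which, with probability at least $1/2$,

$$R_T\ge\frac{\gamma T}2\qquad\text{and}\qquad\tilde L_W\le K+2B+CT\Big(\frac{\log T}{K}\Big)^{1/4}\ \text{ for every inheriting rule }W.$$

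*Proof (Outline).* Full details are in Appendix B.

**• Forcing the Agent to Sample.** Reset every arm to a constant gap $g$ after its first play. Regret is then linear, and the hypothesis forces the agent to sample $K$ arms by round $K+2B$.

**• Hiding a Witness.** When a phase starts, the adversary may draw the next loss of the current arm in advance and set the arm's gap equal to it. The law of the observations is unchanged. If the drawn loss is 0, the phase lasts until that arm is played again.

**• Keeping the Witness Hidden.** The witness must move whenever its arm is played. The agent later learns which arms could have received it, and might use this to steer it onto a few arms. The adversary therefore offers each played arm the witness with probability about $1/((1-g)K)$, *computed under the posterior given the history*. We show that the probability given all the losses, observed or not, stays close to this value. The error is controlled by the at most $K$ losses that are still unobserved, so it does not accumulate over time. ∎

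**Corollary 4.** Take the reservoir of Theorem 3 and any inheriting rule $W$. The guarantees below are assumed to hold with probability at least $9/10$ in every environment.

(a) If $R_T\le\tilde O(\Phi(L))$ or $R_T\le\tilde O(\Gamma(V_R))$, then in some environment $R_T\ge\gamma T/2$ and $\tilde L_W\le\tilde O\big(T^{1-\frac1{\beta+6}}\big)$ with probability at least $1/2$. Hence no agent satisfies (1).

(b) If $R_T\le\tilde O(\Phi(\tilde L_W))$, then in some environment with $\mathrm{polylog}(T)$ changes, $R_T\ge T/\mathrm{polylog}(T)$ with probability more than $1/10$.

*Proof.* For (a), take $K=\lceil T^{4/(\beta+6)}\rceil$. Either guarantee permits $B=\tilde O\big(T(K/T)^{1/(\beta+2)}\big)=\tilde O\big(T^{1-1/(\beta+6)}\big)$.

For (b), let $K$ be a large power of $\lceil\log T\rceil$ and let $B=T/K$. If the hypothesis of Theorem 3 held, its conclusion would contradict the assumed bound in $\tilde L_W$. ∎

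### 3.3 The Trade-off for the Pool Rule

For $\theta\in[0,1]$, define

$$\Phi_\theta(L):=T^\gamma(L+1)^{\frac1{\beta+\theta}},\qquad\Gamma_\theta(V):=T^\gamma\big(1+VT^{1-\gamma}\big)^{\frac1{\beta+1+\theta}}.$$

Then $\Phi_1=\Phi$ and $\Gamma_1\asymp\Gamma$. Smaller values of $\theta$ give weaker rates.

**Theorem 5.** Fix any $\beta$-regular reservoir, $\theta\in[0,1]$ and $1\le\lambda\le\mathrm{polylog}(T)$. Suppose that in every environment, with probability at least $9/10$, an agent satisfies

$$R_T\le\lambda\big(\Phi_\theta(L)\vee\Gamma_\theta(V_R)\big).\tag{3}$$

Then for every $x\in[1,T^{1-\gamma}]$ there is an environment in which, with probability at least $1/2$,

$$R_T\ge c\,xT^\gamma\qquad\text{and}\qquad\tilde L_{\rm pool}\le\tilde O(x^{1-\theta}).$$

For $\theta=0$, it is enough to assume (3) in environments with at most one change and no rotting.

Taking $\theta=1$ and $x=T^{1-\gamma}$ gives linear regret with $\mathrm{polylog}(T)$ shifts. Taking $\theta=0$ shows that tolerating a single rise at the stationary rate already makes the regret linear in the number of shifts.

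*Proof (Outline).* Full details are in Appendix C.

**• Forcing the Pool to Grow.** When the cumulative loss is about $xT^\gamma$, the adversary rots every arm whose gap is below about $xT^{\gamma-1}$. This affects a fraction $x^\beta T^{-\gamma}$ of the pool. By (3), such a loss requires about $x^{\beta+\theta}$ affected arms. So the pool must contain about $T^\gamma x^\theta$ arms.

**• Trading Pool Size for Shifts.** Now draw losses in advance, so that gaps become 0 or 1. A constant fraction of the pool has gap 0 at any time, and a phase lasts until all of those arms have been given a loss. A total loss of $xT^\gamma$ thus pays for only $x^{1-\theta}$ shifts. One planted arm keeps the count small while the pool is still being built. ∎

## 4 Matching the Trade-off

### 4.1 Elimination as a Certificate

Both of our algorithms use the following form of Suk and Kim's elimination step. Put $u:=4\log T$.

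> **$\mathrm{Elim}(A,n)$.** Start with $G=A$ and all scores zero. In each round, play a uniformly random $a\in G$ and add $|G|\ell_t$ to its score. Remove $a$ from $G$ if its score is at least $h:=(4\kappa_1^{-1}+u)|A|$. Stop when $G$ is empty, in which case the call *exhausts*, or after $n$ rounds.

**Lemma 6** (Proof in Appendix A). The total observed loss in a call is at most $C|A|\log^2T$. With probability at least $1-2T^{-2}$, every call that exhausts, over an interval $I$, satisfies

$$\sum_{t\in I}\delta_t(a)\ge2\kappa_1^{-1}|A|\quad\text{for all }a\in A.\tag{4}$$

### 4.2 Regret Upper Bound

The lower bound suggests keeping every arm and growing the pool at exactly the forced rate.

> **Algorithm A (Growing pool).** Input: $\theta\in[0,1]$. Let $x_1=1$, $x_{j+1}=x_j+x_j^\theta$ and $k_j=\lceil T^\gamma x_j^\theta\rceil$. In epoch $j=1,2,\dots$:
> 1. Sample new arms until $k_j$ have been sampled in total.
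> 2. Run $\mathrm{Elim}([k_j],\infty)$.

**Theorem 7.** With probability at least $1-1/T$, Algorithm A satisfies

$$R_T\le\tilde O\Big(T^\gamma(\tilde L_{\rm pool}+1)^{\frac1{1-\theta}}\wedge\Phi_\theta(L_R)\wedge\Gamma_\theta(V_R)\Big),$$

where the first term is omitted when $\theta=1$.

*Proof (Outline).* With $J$ completed epochs, the regret is $\tilde O(T^\gamma x_{J+1})$. Each completed epoch shows that the whole pool is unsafe, so $J\le\tilde L_{\rm pool}$. Together, the epochs also show that about $x_{J+1}^{\beta+\theta}$ initially good arms have rotted. Details are in Appendix D.1. ∎

**Corollary 8.** Let $p,q\in(0,\infty)$. Some agent satisfies

$$R_T\le\tilde O\big(T^\gamma\min\{(\tilde L_{\rm pool}+1)^p,(L+1)^q\}\big)$$

with probability at least $9/10$ in every environment if and only if $p\ge1$ and $1/p+1/q\le\beta+1$.

*Proof.* For sufficiency, use Theorem 7 with $\theta=1-1/p$.

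For necessity, let $\theta$ be $1/q-\beta$ clipped to $[0,1]$. Theorem 5 applies, through its last sentence if $1/q<\beta$. Taking $x=T^{1-\gamma}$ gives $p(1-\theta)\ge1$. Hence $\theta<1$, $p\ge1$, and $1/p\le1-\theta\le\beta+1-1/q$. ∎

## 5 Tracking Shifts Defined by the Order of Draws

Under the fresh rule, an arm that has been shown unsafe can be forgotten, so it suffices never to discard an arm before then. Under the first rule, low-numbered arms must also be retested. We retest them on a dyadic schedule, in the spirit of the geometric intervals of Daniely et al. (2015).

> **Algorithm B (Certified batches).** Let $n_j=\lceil T/j\rceil$, $k_j=\lceil n_j^\gamma\rceil$ and $s_j=k_1+\dots+k_j$. In epoch $j=1,2,\dots$:
> 1. Sample the new arms $A_j=\{s_{j-1}+1,\dots,s_j\}$.
> 2. Repeat $\mathrm{Elim}(A_j,n_j)$ until one call exhausts.
> 3. *Audit:* run $\mathrm{Elim}([r_j],\infty)$, where $r_j$ is the largest power of two with a multiple in $A_j$.

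**Theorem 9.** With probability at least $1-1/T$, Algorithm B satisfies

$$R_T\le\tilde O\big(\Phi(\tilde L_{\rm first}\wedge\tilde L_{\rm fresh}\wedge L_R)\wedge\Gamma(V_R)\big).$$

*Proof (Outline).* With $J$ completed epochs, the regret is $\tilde O(\Phi(J))$. Each exhausting call in step 2 contains a shift under the fresh rule. Under the first rule, the audits prevent a phase of length $n$ from containing the audits of batches with $2n^\gamma$ arms in total. Finally, a constant fraction of the batches contain an initially good arm that must have rotted. Details are in Appendix D.2. ∎

## 6 Comparing the Witness Rules

One might expect the cap of $|I|^\gamma$ witnesses to be what makes shifts trackable, since it limits the search within a phase. Theorem 3 shows that the cap is not enough. It applies even to $W([s,t])=\{a_s\}$, and to the first or fresh rule with $a_s$ added. The agent does not know when a phase began, so any arm it has played may be the witness.

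Rising rewards also have a role here. They do not affect the rates in $L_R$ and $V_R$, but Theorems 3 and 5 use them to erase shifts without changing anything the agent observes.

Some questions remain. Theorem 3 is proved for the standard reservoir with safety constant 1, whereas Theorem 5 holds for every regular reservoir. We do not claim that the exponent $1/4$ is optimal, and we have not determined the exact trade-off for the played rule. Neither theorem covers adversaries that can only rot arms.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- M. Bayati, N. Hamidi, R. Johari and K. Khosravi. Unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. *NeurIPS*, 2020.
- D. Berry, R. Chen, A. Zame, D. Heath and L. Shepp. Bandit problems with infinitely many arms. *Annals of Statistics*, 1997.
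- A. Daniely, A. Gonen and S. Shalev-Shwartz. Strongly adaptive online learning. *ICML*, 2015.
- H. Hadiji. Polynomial cost of adaptation for X-armed bandits. *NeurIPS*, 2019.
- J. Kim, M. Vojnović and S. Yun. Rotting infinitely many-armed bandits. *ICML*, 2022.
- J. Kim, M. Vojnović and S. Yun. An adaptive approach for infinitely many-armed bandits under generalized rotting constraints. *NeurIPS*, 2024.
- T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.
- N. Nguyen, S. Gaucher and C. Vernade. Non-stationary Lipschitz bandits. arXiv:2505.18871, 2025.
- J. Suk and A. Agarwal. When can we track significant preference shifts in dueling bandits? *NeurIPS*, 2023.
- J. Suk and J. Kim. Tracking most significant shifts in infinite-armed bandits. *ICML*, 2025. arXiv:2502.00108.
- J. Suk and S. Kpotufe. Tracking most significant arm switches in bandits. *COLT*, 2022.
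- Y. Wang, J.-Y. Audibert and R. Munos. Algorithms for infinitely many-armed bandits. *NeurIPS*, 2008.
- Y. Zhu and R. Nowak. On regret with multiple best arms. *NeurIPS*, 2020.

## Appendix A. Preliminaries

**Lemma 10.** Let $X_t\in[0,1]$ be adapted, with conditional means $\bar X_t$. With probability at least $1-2e^{-u}=1-2T^{-4}$, for all $n$,

$$\sum_{t\le n}X_t\le2\sum_{t\le n}\bar X_t+u\qquad\text{and}\qquad\sum_{t\le n}\bar X_t\le2\sum_{t\le n}X_t+2u.$$

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. So $\exp\sum(X_t-2\bar X_t)$ and $\exp\sum(\bar X_t/2-X_t)$ are supermartingales. Apply Ville's inequality to each. ∎

Write $\Lambda_t:=\sum_{s\le t}\ell_s$. By Lemma 10, in any environment, with probability at least $1-2T^{-4}$,

$$\Lambda_t\le2R_t+u\quad\text{and}\quad R_t\le2\Lambda_t+2u\quad\text{for all }t.\tag{5}$$

**Proof of Lemma 6.** List the arms in reverse order of removal, with survivors first. The $i$-th arm is played only when $|G|\ge i$, and its score never exceeds $h+|A|$. Its total observed loss is therefore at most $(h+|A|)/i$. Summing over $i$ proves the first claim.

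While $a\in G$, the increment of its score divided by $|A|$ lies in $[0,1]$ and has conditional mean $\delta_t(a)/|A|$. By Lemma 10, removal of $a$ implies

$$4\kappa_1^{-1}+u\le\frac2{|A|}\sum_{t\in I}\delta_t(a)+u,$$

which is (4). Take a union bound over at most $T$ calls and $T$ arms. ∎

## Appendix B. Details for the Proof of Theorem 3

### B.1 The Flat Environment

Let $g:=(1+2^{\gamma-1})/2$. Then $2g>2^\gamma$ and $\max\{1/2,\gamma\}<g<1$. Generate independently:

- the agent's random seed;
- pairs $(\delta_0(a),X_a)$, where $X_a$ is Bernoulli with mean $\delta_0(a)$;
- Bernoulli variables $Z_1,\dots,Z_T$ with mean $g$;
- uniform variables $U_1,\dots,U_T$ on $[0,1]$.

The first play of arm $a$ returns the loss $X_a$. Any later play returns $Z_s$, where $s$ is the round of that arm's previous play. The history is measurable with respect to the $\sigma$-algebra $\mathcal G$ generated by the seed, $(X_a)$ and $(Z_t)$. It has the law of the history in the *flat environment*, which sets each gap to $g$ after the arm's first play. We record three facts.

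**(F1)** Let $t_0:=\lfloor K+2B\rfloor$. If $t_0\le T$, then $\mathbb P(K_{t_0}\ge K)\ge9/10$.

Indeed, until arm $K$ is sampled, the flat environment agrees with the one that resets only arms $1,\dots,K$. The latter makes at most $K$ changes. If $K_{t_0}<K$, more than $2B$ rounds have gap $g>1/2$, so the regret exceeds $B$.

**(F2)** In any environment with this law of the history, $R_T\ge\gamma T/2$ with probability $1-o(1)$.

Given $H_{t-1}$ and $a_t$, the loss has mean $g$ for an old arm and $\mathbb E\,\delta_0(a)=\gamma$ for a new one. Azuma's inequality gives both $\Lambda_T\ge\gamma T-O(\sqrt{T\log T})$ and $|R_T-\Lambda_T|=O(\sqrt{T\log T})$ with probability $1-o(1)$.

**(F3)** Let $P_t$ be the set of rounds $s\le t$ such that $a_s\le K$ and $a_s$ is not played in $(s,t]$. Then $|P_t|=K\wedge K_t$. Given $H_t$, the variables $(Z_s)_{s\in P_t}$ are i.i.d. Bernoulli with mean $g$.

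This holds because the event that $H_t$ equals a given sequence does not involve those coordinates.

Now set

$$\eta:=\min_{x\in\{0,1\}}\mathbb P(\delta_0(a)\ge g\mid X_a=x)>0,\qquad A:=\frac1{1-g},\qquad D:=\sqrt{6K\log T},\qquad\rho:=\frac A\eta\sqrt{\frac{32D}K}.$$

Thus $\rho$ is a constant times $(\log T/K)^{1/4}$. If $t_0\ge T$ or $\rho\ge1$, the claimed bound on $\tilde L_W$ is trivial and the flat environment proves the theorem. Assume otherwise, and put

$$\pi:=\frac{A(1-\rho)}K,\qquad\varepsilon:=\frac\rho{4A}.$$

These satisfy

$$\pi\le\pi D\le\frac{AD}K=\frac{\eta^2\rho\,\varepsilon}8\le\frac{\eta^2\rho}{32}.\tag{6}$$

### B.2 The Masked Environment

After round $t$, the adversary either sets the gap of $a_t$ to $g$, or makes an *offer* by setting it to $Z_t$. It reads $Z_t$ only after deciding to make an offer. In both cases, the arm's next loss $Z_t$ has conditional mean equal to the assigned gap. This is therefore a valid environment, with the same history as above.

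After an offer at round $s$ with $Z_s=0$, arm $a_s$ is *seated* from round $s+1$ through its next play, or through round $T$ if there is none. A round is *covered* if some arm is seated in it.

Round 1 is *clean*. A round $t\ge2$ is *clean* if both of the following hold:

- neither $t-1$ nor $t$ is covered;
- every arm sampled in round $t-1$ or $t$ has initial gap at least $g$.

The adversary makes an offer at round $t$ exactly when $t$ is clean, $a_t\le K$ and $U_t\le\alpha_t$, where

$$\alpha_t:=\min\{1,\pi/\hat v_t\},\qquad\hat v_t:=\mathbb P(t\text{ is clean}\mid H_t),$$

and $\alpha_t:=1$ if $\hat v_t=0$. This recursion is well defined, since the cleanliness of $t$ involves only earlier offers. Offers occur only in uncovered rounds, so at most one arm is seated at a time.

**Lemma 11.** Under any inheriting rule, no covered round is a shift.

*Proof.* If $t\ge2$ is clean, every arm in $[K_t]$ has gap at least $g$ in both rounds $t-1$ and $t$. Since $2g>2^\gamma$, no interval $[\tau,t]$ with $\tau<t$ is safe. Hence a phase starts at every clean round.

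Suppose round $t'$ is covered because of an offer at round $t$. A phase starts at $t$, and $a_t$ has gap 0 throughout $(t,t']$. Its gaps sum to at most 1 on $[t,t']$, so it is a witness for $[t,t'']$ whenever $t<t''\le t'$. Thus $t'$ is not a shift. ∎

### B.3 Controlling the Offer Probabilities

Define

$$v_t:=\mathbb P(t\text{ is clean}\mid\mathcal G),\qquad f_t:=\mathbb P(t\text{ is not covered}\mid\mathcal G),\qquad m_t:=\alpha_tv_t.$$

If $a_t\le K$, then $m_t$ is the probability of an offer at $t$ given $\mathcal G$. Since at most one arm is seated,

$$1-f_t=\sum_{s\in P_{t-1}}m_s(1-Z_s).\tag{7}$$

Given $\mathcal G$, the $U_t$ and the initial gaps are independent, and $\delta_0(a)$ has its posterior law given $X_a$. Whether $t-1$ is covered depends only on the uniforms and initial gaps from rounds up to $t-2$. Moreover, if $t-1$ is uncovered and carries no offer, then $t$ is uncovered. Therefore, for $t\ge2$,

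$$v_t\ge\eta^2f_{t-1}-m_{t-1}.\tag{8}$$

**Lemma 12.** For each $t$,

$$\mathbb P\big(|v_t-\hat v_t|>\pi D\ \text{ and }\ m_s\le2\pi\text{ for all }s<t\big)\le2T^{-3}.$$

*Proof.* Fix $H_t$. This fixes the actions, the first losses of the sampled arms, and $\alpha_1,\dots,\alpha_t$. Among the $Z_s$ with $s<t$ and $a_s\le K$, it fixes all but those indexed by $P_t\setminus\{t\}=\{s_1<\dots<s_r\}$, where $r\le K$. The adversary never reads a $Z_s$ with $a_s>K$.

So $v_t$ is a function of $Z_{s_1},\dots,Z_{s_r}$, which are independent by (F3), and its mean is $\hat v_t$. Likewise, $m_{s_i}$ is a function of $Z_{s_1},\dots,Z_{s_{i-1}}$.

Flip $Z_{s_i}$ while holding the other bits, the initial gaps and the uniforms fixed. This leaves $H_t$ unchanged. It affects the adversary only if an offer was made at $s_i$, which has probability $m_{s_i}$ over the initial gaps and uniforms. Hence the flip changes $v_t$ by at most $m_{s_i}$, whatever the later bits are.

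Reveal the bits in order. The $i$-th increment of the Doob martingale of $v_t$ then lies in a predictable interval of length at most $m_{s_i}$. Replace the increment by zero whenever $m_{s_i}>2\pi$. The result is still a martingale, and it is unchanged on the event in the lemma. The Azuma–Hoeffding inequality bounds the probability by

$$2\exp\Big(-\frac{2(\pi D)^2}{K(2\pi)^2}\Big)=2T^{-3}.\qquad∎$$

Let $\mathcal E\in\mathcal G$ be the event that none of the events in Lemma 12 occurs and that $\big|\sum_{s\in P_t}(Z_s-g)\big|\le D$ for all $t$. By (F3) and Hoeffding's inequality, $\mathbb P(\mathcal E)\ge1-4T^{-2}$.

**Lemma 13.** On $\mathcal E$, for every $t$,

$$|m_t-\pi|\le\varepsilon\pi\qquad\text{and}\qquad\Big|1-f_t-(1-\rho)\frac{|P_{t-1}|}K\Big|\le\frac\rho2.$$

*Proof.* We use induction. For $t=1$ we have $m_1=\pi$, $f_1=1$ and $P_0=\emptyset$.

Suppose both bounds hold before round $t$. Since $\pi(1-g)=(1-\rho)/K$, equation (7) shows that the left side of the second bound is at most

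$$\varepsilon\pi K+\pi D\le\rho/4+\rho/32\le\rho/2.$$

The second bound at $t-1$ gives $f_{t-1}\ge\rho/2$. All earlier $m_s$ are at most $2\pi$, so $|v_t-\hat v_t|\le\pi D$ on $\mathcal E$. By (8) and (6),

$$\hat v_t\ge\frac{\eta^2\rho}2-2\pi-\pi D\ge\frac{\eta^2\rho}8\ge\pi.$$

Thus $\alpha_t=\pi/\hat v_t$. Using (6) once more,

$$\Big|\frac{m_t}\pi-1\Big|=\frac{|v_t-\hat v_t|}{\hat v_t}\le\frac{8\pi D}{\eta^2\rho}\le\varepsilon.\qquad∎$$

### B.4 Counting Shifts

The event $\mathcal E\cap\{K_{t_0}\ge K\}$ belongs to $\mathcal G$. On it, every $t>t_0$ has $|P_{t-1}|=K$, so $f_t\le3\rho/2$ by Lemma 13.

By Markov's inequality, with conditional probability at least $9/10$, at most $15\rho T$ rounds after $t_0$ are uncovered. Lemma 11 then gives $\tilde L_W\le t_0+15\rho T$ for all inheriting rules at once. Together with (F1) and (F2), both conclusions of the theorem hold with probability at least $4/5-o(1)$. ∎

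## Appendix C. Details for the Proof of Theorem 5

### C.1 The Base Environment

Losses are Bernoulli. Let $M:=\lceil\log_2T\rceil$ and $Q:=17M(4\lambda)^{\beta+2}$. For $k\ge0$, put

$$b_k:=2^k\big\lceil(2Q)^{1/\beta}T^\gamma\big\rceil,\qquad y_k:=b_kT^{-\gamma},\qquad g_k:=\min\Big\{\frac12,\frac{16Mb_k}T\Big\}.$$

Note that $y_0=\tilde O(1)$. Let $k^*$ be the least $k$ with $b_k\ge c_0xT^\gamma$, where $c_0\le1/2$ is a small constant chosen below. Then $b_{k^*}\le2c_0T$, $k^*+1\le M$ and $y_{k^*}\le y_0\vee x$.

Let $\sigma_k$ be the first round with $\Lambda_t=b_k$, and let $\sigma_{-1}:=0$. *Level $k$* consists of the rounds in $(\sigma_{k-1},\sigma_k]$. The base adversary acts as follows.

- After round 1, it sets the gap of arm 1 to $g_0$.
- After any other round of a level $k\le k^*$, it increases the played arm's gap to $g_k$ if that gap is smaller.
- It makes no other changes.

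With probability at least $4/5-o(1)$, (5) and the following three events hold.

**(E1)** For a constant $c_1\in(0,1)$ and all $n\in[T^{\gamma/2},T]$, we have $\sum_{a\le n}\delta_0(a)\ge c_1n$, and at least $c_1n$ of the arms $2,\dots,n$ have initial gap below $1/2$.

This fails with probability $o(1)$, by Assumption 1 and Hoeffding's inequality.

**(E2)** For all $k\le k^*$ and $n\ge1$, at most $10M\kappa_2g_k^\beta n$ of the first $n$ arms have initial gap below $g_k$.

Sample means form a reverse martingale. By Doob's maximal inequality, each $k$ fails with probability at most $1/(10M)$.

**(E3)** For every $t$, inequality (3) holds with $R_t$ on the left and with only the changes made before round $t$ counted on the right.

To see this, consider the adversary that follows the base adversary until the first violation and then makes no more changes. A violation persists until round $T$. By hypothesis, it has probability at most $1/10$.

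### C.2 The Pool Must Grow

**• All Levels Finish.** For $t\le\sigma_k\wedge T$, (5) gives $R_t\le4b_k$. Since $R_t\ge\sum_{a\le K_t}\delta_0(a)$, (E1) gives

$$K_t\le4b_k/c_1.\tag{9}$$

Every play in level $k$ has gap at least $g_k$, except possibly each arm's first play within that level. So the level has at most

$$\frac{4b_k}{g_k}+\frac{4b_k}{c_1}\le\frac T{4M}+\Big(8+\frac4{c_1}\Big)b_k$$

rounds. For small $c_0$, these bounds sum to less than $T$ over $k\le k^*$. Hence $\sigma_{k^*}<T$.

**• Many Arms Have Rotted.** Let $N_k$ count the arms $a\le K_{\sigma_k}$ with $\delta_0(a)<g_k$. Before round $\sigma_k$, only these arms and arm 1 have been changed. Each has been changed at most $M$ times and has rotted by at most $g_k$. The changes made so far thus satisfy

$$L+1\le17M(N_k+1),\qquad1+V_RT^{1-\gamma}\le17My_k(N_k+1).$$

By (5), $R_{\sigma_k}\ge b_k/4$. So (E3) implies

$$L+1\ge\Big(\frac{y_k}{4\lambda}\Big)^{\beta+\theta}\qquad\text{or}\qquad1+V_RT^{1-\gamma}\ge\Big(\frac{y_k}{4\lambda}\Big)^{\beta+1+\theta}.$$

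In either case $N_k+1\ge y_k^{\beta+\theta}/Q\ge2$, and hence $N_k\ge y_k^{\beta+\theta}/(2Q)$. On the other hand, (E2) gives

$$N_k\le10M\kappa_2(16My_k)^\beta\,T^{-\gamma}K_{\sigma_k}.$$

Combining the two bounds,

$$K_{\sigma_k}\ge T^\gamma y_k^\theta/\mathrm{polylog}(T)\qquad\text{for all }k\le k^*.\tag{10}$$

**• The Weaker Hypothesis for $\theta=0$.** Stop the base adversary just before its first rotting change. It then makes at most one change and never rots an arm. So we may replace (E3) by the following event, again of probability at least $9/10$: $R_t\le2^{1/\beta}\lambda T^\gamma$ at every round $t$ not preceded by rotting.

Since $b_0/4>2^{1/\beta}\lambda T^\gamma$, rotting occurs before round $\sigma_0$, and so $N_0\ge1$. Now (E2) gives (10) for $k=0$. It follows for all $k$ because $K_t$ is nondecreasing.

### C.3 Masking the Environment

The masked adversary keeps track of the base gaps, which are functions of the initial gaps and the history. After a round $t<\sigma_{k^*}$ it acts as follows.

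- If $a_t=1$, it assigns the updated base gap.
- Otherwise, it draws a Bernoulli *coin* whose mean is the updated base gap of $a_t$, and assigns the value of the coin as the gap.

From round $\sigma_{k^*}$ onward, it sets the gap of each played arm to 0.

A coin is observed only as its arm's next loss. Hence the initial gaps and the history through round $\sigma_{k^*}\wedge T$ have the same joint law as in the base environment. In particular, (E1), (9), (10) and $\sigma_{k^*}<T$ hold with probability at least $4/5-o(1)$. Applying (5) in the masked environment gives

$$R_T\ge b_{k^*}/4\ge c_0xT^\gamma/4.$$

Call an arm *open* at round $t$ if its most recent coin is 0. For $t\le\sigma_{k^*}$, the unobserved coins are independent given the initial gaps and $H_{t-1}$. An arm in $\{2,\dots,K_{t-1}\}$ with initial gap below $1/2$ has base gap at most $1/2$, so it is open with probability at least $1/2$.

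By (10), $K_{\sigma_0}\ge T^{\gamma/2}$. So by (E1), Hoeffding's inequality and a union bound, except with probability $o(1)$,

$$\text{at least }c_1K_{t-1}/4\text{ arms are open at every }t\in(\sigma_0,\sigma_{k^*}].\tag{11}$$

### C.4 Counting Shifts

**• Level 0.** Arm 1 has gap $g_0$ on $[2,\sigma_0]$. There it violates (2) only on intervals longer than $g_0^{-(\beta+1)}$. Consecutive shifts in this level are therefore at least $g_0^{-(\beta+1)}/2$ apart. Their number is at most

$$1+2Tg_0^{\beta+1}\le1+2(16My_0)^{\beta+1}=\tilde O(1).$$

**• Levels $1\le k\le k^*$.** Let $\tau_i<\tau_{i+1}$ both lie in level $k$. Every arm open at $\tau_i$ must draw a coin equal to 1 after some round in $[\tau_i,\tau_{i+1})$. Otherwise that arm would be a witness for $[\tau_i,\tau_{i+1}]$. By (11), the phase uses at least $c_1K_{\sigma_{k-1}}/4$ such coins.

A coin equal to 1 drawn before round $\sigma_k$ has either been observed as a loss by then, or is still its arm's most recent coin. So there are at most $b_k+K_{\sigma_k}=O(b_k)$ of them, by (9). By (10), the number of shifts in level $k$ is at most

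$$1+O\big(b_k/K_{\sigma_{k-1}}\big)=\tilde O\big(y_k^{1-\theta}\big).$$

**• After the Last Level.** Arm $a_{\sigma_{k^*}}$ has gap 0 from then on, so at most one more shift occurs.

Summing over at most $M$ levels gives $\tilde L_{\rm pool}\le\tilde O(x^{1-\theta})$. ∎

## Appendix D. Regret Analysis of the Algorithms

Throughout, $J$ is the number of completed epochs. We work on the events (4) and (5), and on at most $T$ further instances of Lemma 10 specified below. The total failure probability is at most $1/T$. By (4), an exhausting call lasts at least two rounds, so any phase containing one is safe.

### D.1 Details for the Proof of Theorem 7

Let $x:=x_{J+1}$. We have

$$\sum_{j\le J+1}k_j\le2T^\gamma\sum_{j\le J+1}x_j^\theta\le2T^\gamma x_{J+2}\le4T^\gamma x.$$

Sampling costs at most 1 per arm. So Lemma 6 and (5) give $R_T\le CT^\gamma x\log^2T$, and it remains to bound $x$.

**• In Terms of Shifts.** By (4), in a completed call every sampled arm has total gap greater than $\kappa_1^{-1}T^\gamma$. Hence no interval that contains the call and ends with it is safe, and the call contains a shift. This gives $J\le\tilde L_{\rm pool}$.

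For $\theta<1$, concavity gives $x_{j+1}^{1-\theta}\le x_j^{1-\theta}+1$. Therefore $x\le(\tilde L_{\rm pool}+1)^{1/(1-\theta)}$.

**• In Terms of Rotting.** By Assumption 1 and Lemma 10, for every $i\le T$ with $x_i\le T^{1-\gamma}$,

$$\#\{a\le k_i:\delta_0(a)<x_iT^{\gamma-1}\}\ge\kappa_1x_i^{\beta+\theta}/2-u.\tag{12}$$

We may assume $x\ge4$. Let $i$ be the largest index with $x_i\le x/2$. Then $i\le J$ and $x_i>x/4$. Each arm in $[k_i]$ takes part in epochs $i,\dots,J$. By (4), its total gap over $[T]$ is at least

$$2\sum_{j=i}^Jk_j\ge2T^\gamma(x-x_i)\ge xT^\gamma.$$

So its gap is at least $xT^{\gamma-1}$ at some round. In particular $x\le T^{1-\gamma}$, and every arm counted in (12) has rotted by at least $xT^{\gamma-1}/2$.

Thus either $x^{\beta+\theta}\le C\log T$, or

$$L_R\ge c\,x^{\beta+\theta}\qquad\text{and}\qquad V_RT^{1-\gamma}\ge c\,x^{\beta+1+\theta}.$$

In both cases $T^\gamma x\le\tilde O\big(\Phi_\theta(L_R)\wedge\Gamma_\theta(V_R)\big)$. ∎

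### D.2 Details for the Proof of Theorem 9

Each epoch takes at least two rounds, so $J+1\le T$. For $j\le T$,

$$T/j\le n_j\le2T/j,\qquad(T/j)^\gamma\le k_j\le4(T/j)^\gamma,\qquad s_j\asymp j^{1-\gamma}T^\gamma.$$

**• Regret in Terms of $J$.** We add up the sizes $|A|$ of all calls.

- A call in step 2 that runs for all $n_j$ rounds has size $k_j\le4n_j((J+1)/T)^{1-\gamma}$. These calls occupy at most $T$ rounds, so their sizes sum to at most $4\Phi(J)$.
- Each epoch has at most one other call in step 2. These sizes sum to at most $s_{J+1}$.
- Each power of two $r$ occurs as an audit size at most $s_{J+1}/r$ times. So the audit sizes sum to $O(s_{J+1}\log T)$.

Sampling costs at most $s_{J+1}$. Lemma 6 and (5) now give $R_T\le C\Phi(J)\log^3T$.

**• The Fresh Rule.** For $j\le J$, let $I_j$ be the interval of the exhausting call in step 2. By (4), every arm in $A_j$ violates the inequality in (2) on $I_j$.

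Suppose $I_j=[s,t]$ contains no shift, and let $\tau\le s$ be the start of its phase. Then $[\tau,t]$ is safe, with a witness sampled in $[\tau,t]$. This witness belongs to some $A_i$ with $i\le j$. The interval $I_i$ comes after it was sampled, so $I_i\subseteq[\tau,t]$, a contradiction. Hence $J\le\tilde L_{\rm fresh}$.

**• The First Rule.** Consider a phase of length $n$ that contains the completed audits of epochs $j_1,\dots,j_2$. Suppose $\sum_{j=j_1}^{j_2}k_j\ge2n^\gamma$. Then $A_{j_1}\cup\dots\cup A_{j_2}$ contains a multiple of the power of two in $[n^\gamma,2n^\gamma)$. So one of these audits has $r_j\ge n^\gamma$. By (4), that audit rules out every possible witness for the phase, a contradiction. Hence the sum is less than $2n^\gamma$.

At most $\tilde L_{\rm first}$ completed audits are not contained in a single phase. Since $k_j$ is nonincreasing, their batch sizes sum to at most $s_{\tilde L_{\rm first}}$. Summing over phases and using concavity,

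$$s_J\le2\Phi(\tilde L_{\rm first})+s_{\tilde L_{\rm first}}.$$

Therefore $J\le C(\tilde L_{\rm first}+1)$.

**• Rotting.** Call batch $j$ *good* if it contains an arm with initial gap below $n_j^{\gamma-1}$. These events are independent, and each has probability at least $1-e^{-\kappa_1}$. By Lemma 10, for every $m\le T$, at least $(1-e^{-\kappa_1})m/4-u$ of the batches with $m/2<j\le m$ are good.

For $j\le J$, (4) shows that each arm of $A_j$ has gap at least $2k_j/n_j\ge2n_j^{\gamma-1}$ at some round. So each good batch with $J/2<j\le J$ contains an arm that has rotted by at least $n_j^{\gamma-1}\ge(J/4T)^{1-\gamma}$.

Thus either $J\le C\log T$, or

$$L_R\ge cJ\qquad\text{and}\qquad V_R\ge cJ^{2-\gamma}T^{\gamma-1}.$$

Since $(1-\gamma)/(2-\gamma)=1/(\beta+2)$, both cases give $\Phi(J)\le\tilde O\big(\Phi(L_R)\wedge\Gamma(V_R)\big)$. ∎
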